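# Variance Minimization Learns Linearly Realizable MDPs Online in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the action values of every policy are linear in known features. Polynomially many episodes are known to suffice for learning a near-optimal policy, but it has been open whether polynomial time does. We give a polynomial-time algorithm. It allows stochastic transitions and uses no simulator, optimization oracle or coverage assumption. The algorithm minimizes the variance of the value error across actions, so it needs the values to be linear only up to an arbitrary function of the state. Its main new step is a calibrated backward regression, which produces a short list of exploration rewards containing enough linearly realizable ones.

## Introduction

Value-based reinforcement learning (RL) with linear function approximation has two tasks: fitting values to data, and collecting the data on which the fit must be accurate. This paper shows how to do both in polynomial time.

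On the fitting side, new algorithms have followed new objectives, from residual gradients (Baird 1995) to gradient temporal-difference methods (Sutton et al. 2009). Chen et al. (2024) proposed minimizing the variance of the Bellman error, which leaves a scalar offset free. Naik et al. (2024) studied the related idea of reward centering. The convergence results for these objectives take the sampling distribution as given.

On the exploration side, a basic assumption is *linear $Q^\pi$-realizability*: the features represent the action values of every policy. Learning is then possible with a generative model (Lattimore, Szepesvári, and Weisz 2020), or with resets to visited states (Yin et al. 2022). For online interaction, Weisz, György, and Szepesvári (2023) proved a polynomial sample bound and left computational efficiency open. Mhammedi (2025) gave an algorithm that calls a cost-sensitive classification oracle. Ke, Zhang, and Wang (2026) obtained polynomial time for deterministic transitions. If only the optimal values are linear, the problem is computationally hard (Kane et al. 2023).

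Do features that represent every policy's values suffice for efficient online learning? And must they represent the values, or only the differences between actions?

**This paper makes three contributions.**

1. We give a polynomial-time online algorithm for linearly $Q^\pi$-realizable MDPs with stochastic transitions (Theorem 3). Its number of episodes does not depend on the numbers of states or actions.
2. The theorem also holds when each policy's values contain an arbitrary state-dependent offset. To our knowledge, no polynomial online sample bound was known for this class with general horizons.
3. We show how to find linearly realizable exploration rewards without testing any reward for realizability (Theorem 2).

The polynomial has a very large degree. The result settles tractability and does not provide a practical method.

## Background

### Markov Decision Process

Consider an episodic MDP with disjoint finite layers $S_1,\dots,S_H$ and a finite action set $A$. An episode starts at a random state of $S_1$ and advances one layer per step. Rewards $r$ are nonnegative, possibly random, and sum to at most 1 along any trajectory from any state. At its current state $s$, the learner sees features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ for all $a$. It can only run whole episodes.

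Policies are Markov and may be randomized. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. Besides $r$, we use *layer rewards*: functions $g:S_h\to\mathbb R$ paid on layer $h$ only. For any reward $g$, let $Q_g^\pi$ be the action value and $\rho_g(\pi)$ the expected return. The performance difference identity (Kakade and Langford 2002) states that

$$
\rho_g(\pi)-\rho_g(\pi')=\sum_{t=1}^H\mathbb E_\pi\big[Q_g^{\pi'}(s_t,\pi)-Q_g^{\pi'}(s_t,\pi')\big].\tag{1}
$$

Let $\pi^*$ be optimal for $r$ at every state.

### Error and Variance

**Assumption 1.** For a known $B\ge1$, every policy $\pi$ and every layer $t$, there are $\theta$ with $\|\theta\|\le B$ and $\omega:S_t\to\mathbb R$ such that

$$
|Q_r^\pi(s,a)-\omega(s)-\phi(s,a)^\top\theta|\le\zeta\qquad\text{for all }s\in S_t,\ a\in A.
$$

Linear $Q^\pi$-realizability is the case $\omega=0$. With $\zeta=0$, Assumption 1 says that the approximation error has zero variance across actions. Table 1 compares the known guarantees.

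| Work | Access | Transitions | Offset $\omega$ | Computation |
|---|---|---|---|---|
| Yin et al. (2022) | resets | stochastic | zero | polynomial |
| Weisz et al. (2023) | online | stochastic | zero | no polynomial bound |
| Mhammedi (2025) | online | stochastic | zero | classification oracle |
| Ke et al. (2026) | online | deterministic | zero | polynomial |
| Theorem 3 | online | stochastic | arbitrary | polynomial |

*Table 1: Algorithms with polynomial sample complexity.*

The offset cannot be absorbed into a few extra features. Take two layers of $k$ states each, with state $i$ always followed by $i'$. Let action $a\in\{0,1\}$ pay $a/2$. Assumption 1 holds with $d=1$ and $\phi(s,a)=a$. However, the values $Q_r^\pi(i,0)=\pi(1|i')/2$ realize every pattern in $\{0,1/2\}^k$. Representing them without offsets, with error below $1/4$, requires halfspaces to shatter $k$ points, so $d\ge k-1$.

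### Centered Features

For finitely many vectors in $\mathbb R^p$, one can compute in polynomial time a distribution under which every linear function has maximum square at most $2p$ times its mean square. This is approximate optimal design (Kiefer and Wolfowitz 1960; Khachiyan 1996). Apply it at each state to the vectors $(\phi(s,a),1)$, and call the resulting policy $\mu$. Define

$$
x(s,a)=\phi(s,a)-\phi(s,\mu),\qquad C(s)=\mathbb E_{a\sim\mu}[x(s,a)x(s,a)^\top].
$$

With $\kappa=2(d+1)$,

$$
x(s,\mu)=0,\qquad C(s)\preceq I,\qquad x(s,a)x(s,a)^\top\preceq\kappa C(s).\tag{2}
$$

Centering over actions to remove an offset is used in compatible function approximation (Sutton et al. 2000) and in semiparametric bandits (Krishnamurthy, Wu, and Syrgkanis 2018).

## Variance Minimization Algorithms

We describe a planner, a procedure that proposes exploration rewards, and the learner that combines them.

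Fix a target accuracy $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set

$$
N=\Big\lceil \frac{C_0d^2H\log(2B)}{\varepsilon}\Big\rceil,\qquad
\beta=N^{16},\qquad n=N^{38},\qquad \xi=N^{-160},\qquad \lambda=(\xi/B)^2 .
$$

In particular, $\kappa,H\le N$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

To *estimate* an expectation means to average it over fresh episodes. A run is *accurate* if every estimate has Euclidean or Frobenius error at most $\xi$. Time counts real arithmetic operations and square roots. Matrix square roots may be replaced by Cholesky factors, which only rotates coordinates.

### Variance Minimization Policy Search: VMPS

For each layer $t$, the learner keeps a list of pairs $(\pi_j,w_j)$, $j=1,\dots,J_t$, where $\pi_j$ is a policy and $w_j:S_t\to[0,1]$. The list starts with the single pair $(\mu,0)$. The key matrix is

$$
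\Sigma_t=\lambda I+\sum_j\widehat M_j,
$$

where $\widehat M_j$ is an empirical version of $M_j=\mathbb E_{\pi_j}[w_j(s_t)C(s_t)]$.

For $s\in S_t$, put $\ell(s)=\operatorname{tr}(\Sigma_t^{-1}C(s))$. Call $s$ *known* if $\ell(s)\le\beta$. Let $\Pi$ be the class of policies that agree with $\mu$ at all unknown states.

A *probe at layer $t$ with continuation $\pi$* draws $j$ uniformly, follows $\pi_j$ to $s_t$, draws $a_t\sim\mu(\cdot|s_t)$, and then follows $\pi$. Define

$$
\psi=J_t\,w_j(s_t)\,\Sigma_t^{-1/2}x(s_t,a_t).
$$

Given a reward $g$, let $G$ be the probe's total reward from layer $t$ onward. The objective is the variance of the value error,

$$
\lambda\|\theta\|^2+\sum_j\mathbb E_{\pi_j}\Big[w_j(s_t)\operatorname{Var}_{a\sim\mu}\big(Q_g^\pi(s_t,a)-\phi(s_t,a)^\top\theta\big)\Big].
$$

When $\widehat M_j=M_j$, its minimizer is $\Sigma_t^{-1/2}\mathbb E[\psi G]$. The offset never has to be estimated.

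**VMPS$(g)$.** Build $\hat\pi\in\Pi$ backward. For $t=H,\dots,1$:

1. Let $b_t$ be an estimate of $\mathbb E[\psi G]$ from probes at layer $t$ with continuation $\hat\pi$.
2. At known $s\in S_t$, let $\hat\pi$ maximize $x(s,a)^\top\Sigma_t^{-1/2}b_t$. At unknown states, let it play $\mu$.

This is policy search by dynamic programming (Bagnell et al. 2003), with centered regression and a fixed behavior on unknown states.

### Variance Minimization Decoding: VMD

For $b\in\mathbb R^d$, define a reward on $S_t$ and its best return:

$$
g_b(s)=\mathbf 1\{s\text{ known}\}\,\|C(s)^{1/2}\Sigma_t^{-1/2}b\|,\qquad
\nu_t(b)=\max_{\pi\in\Pi}\mathbb E_\pi[g_b(s_t)].
$$

At a known state, $g_b$ is the standard deviation across actions of a linear function. Both $g_b(s)$ and $\nu_t(b)$ are seminorms in $b$, and

$$
g_b(s)\le\sqrt{\min\{\ell(s),\beta\}}\,\|b\|\le N^8\|b\|.\tag{3}
$$

For a general $b$, the action values of $g_b$ need not be linear, and VMPS may fail. The next procedure proposes directions $b$ by predicting the past from the future.

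**VMD$(t,h)$, for $t<h$.** Use probes at layer $t$ with continuation $\mu$, and write $y=(s_h,a_h)$.

1. *Normalize.* Draw $n$ probes and let $\Lambda=B^{-2}I+\sum x(y)x(y)^\top$, summed over them. For $y=(s,a)$, define $e(y)=\Lambda^{-1/2}x(y)$ if $s$ is unknown and this vector has norm at most 1. Otherwise let $e(y)=0$.
2. *Calibrate.* Start from the function $m\equiv0$ with values in $\mathbb R^d$. Put
$$T_m(y)=(1,m(y))\otimes e(y)\otimes e(y).$$
Let $\widehat R$ be an estimate of $R=\mathbb E[(\psi-m(y))T_m(y)^\top]$. If $\|\widehat R\|_F\le3\xi$, go to step 3. Otherwise replace $m(y)$ by the projection of $m(y)+N^{-21}\widehat R\,T_m(y)$ onto the ball of radius $N^{10}$, and repeat. Perform at most $N^{23}/\xi^2$ updates.
3. *Sample.* Draw fresh probes $y_1,\dots,y_n$ and return $m(y_1),\dots,m(y_n)$.

The function $m$ is stored as its sequence of updates. Step 2 is the boosting procedure of multicalibration (Hébert-Johnson et al. 2018). Backward prediction also appears in block MDPs (Du et al. 2019), and Golowich, Moitra, and Rohatgi (2024) attach surrogate transition vectors to sampled states in sparse linear MDPs. Here the transitions need not have low rank, and $m$ need not approximate $\mathbb E[\psi\mid y]$.

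### Variance Minimization Reinforcement Learning: VMRL

To *test* a policy $\pi$, do the following for each layer $t$. Put $w(s)=\min\{1,\beta/\ell(s)\}$, with $w(s)=1$ if $\ell(s)=0$. Let $\widehat M$ be the empirical mean of $w(s_t)C(s_t)$ under $\pi$. For accuracy, the estimated quantity is $\Sigma_t^{-1/2}\mathbb E_\pi[wC]\Sigma_t^{-1/2}$. If $\operatorname{tr}(\Sigma_t^{-1}\widehat M)\ge1$, append $(\pi,w)$ to the list, add $\widehat M$ to $\Sigma_t$, and start a new round. Stored policies and weights are never changed.

**VMRL.** In each round:

1. For each layer $t$ and each entry $j$ of its list, test the policy that follows $\pi_j$ before layer $t$ and $\mu$ from then on.
2. For each $t<h$ and each $b$ returned by VMD$(t,h)$, test VMPS$(g_b)$.
3. If no test has started a new round, output VMPS$(r)$.

Known states go back to Kearns and Singh (2002), and growing a policy cover by a determinant argument is used by Agarwal et al. (2020).

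## Theoretical Analysis

This section proves the guarantees of VMPS, VMD and VMRL. Throughout, Assumption 1 holds with $\zeta\le\xi/2$.

Call a reward $g$ *$\eta$-linear* if, for every policy $\pi$ and layer $t$, some $\theta$ satisfies

$$
\sqrt\lambda\,\|\theta\|\le\eta,\qquad
\big|Q_g^\pi(s,a)-Q_g^\pi(s,\mu)-x(s,a)^\top\theta\big|\le\eta\quad\text{on }S_t\times A.
$$

Such a $\theta$ is a *parameter* of $(g,\pi)$ at layer $t$. By Assumption 1, $r$ is $\xi$-linear. Multiplying an $\eta$-linear reward by $c$ makes it $|c|\eta$-linear. Changing an $\eta$-linear layer reward by at most $c$ at each state leaves it $(\eta+2c)$-linear.

The first lemma adapts an observation of Weisz, György, and Szepesvári (2023) to centered values.

**Lemma 1** (Dominated rewards). *Let $g$ be $\eta$-linear, and let $v$ be a parameter of $(g,\pi')$ at layer $h$. Any layer reward $g'$ on $S_h$ with $|g'(s)|\le L\max_a|x(s,a)^\top v|$ is $6L\eta$-linear.*

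*Proof.* By scaling, take $L=1$. The averages of $x(s,\cdot)^\top v$ over action distributions form an interval containing 0, of length at least $\max_a|x(s,a)^\top v|$. So there are distributions $\pi^\pm(\cdot|s)$ on $S_h$ with

$$x(s,\pi^+)^\top v-x(s,\pi^-)^\top v=g'(s).$$

Given any $\pi$, extend both by $\pi$ before layer $h$ and by $\pi'$ after it. Their values for $g$ at $s\in S_h$ differ by $g'(s)$, up to $2\eta$. Hence $Q_g^{\pi^+}-Q_g^{\pi^-}$ is within $2\eta$ of $Q_{g'}^\pi$ on each layer $t<h$, and within $4\eta$ after centering. The difference of the parameters of $(g,\pi^+)$ and $(g,\pi^-)$ therefore works with bound $6\eta$. On layers $t\ge h$, the parameter 0 works. ∎

**Lemma 2** (Probes). *Every list has at most $N$ entries, and there are at most $HN$ rounds. In an accurate run, $\|\psi\|\le N^{10}$ and $\mathbb E\|\psi\|^2\le N^2$. If $g$ is $\eta$-linear, $|G|\le\Gamma$, and $\theta$ is a parameter of $(g,\pi)$ at layer $t$, then probes with continuation $\pi$ satisfy*

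$$
\|\mathbb E[\psi G]-\Sigma_t^{1/2}\theta\|\le4N\eta+2N^2\Gamma\xi.
$$

The proof is in the appendix.

**Theorem 1** (Near-optimality of VMPS). *Let $g$ be $\eta$-linear, with returns bounded in absolute value by $\Gamma\ge1$. In an accurate run, $\hat\pi=\mathrm{VMPS}(g)$ satisfies*

$$
\max_{\pi\in\Pi}\rho_g(\pi)-\rho_g(\hat\pi)=O(N^{11}\eta+N^{12}\Gamma\xi).
$$

*Proof.* At a known state, (2) gives $\|\Sigma_t^{-1/2}x(s,a)\|\le\sqrt{\kappa\beta}\le N^9$. By Lemma 2, the score $x(s,a)^\top\Sigma_t^{-1/2}b_t$ differs from $Q_g^{\hat\pi}(s,a)-Q_g^{\hat\pi}(s,\mu)$ by at most

$$\eta+N^9(4N\eta+2N^2\Gamma\xi+\xi).$$

Apply (1) to $\pi\in\Pi$ and $\hat\pi$. A known state contributes at most twice this error. An unknown state contributes zero, since both policies play $\mu$ there. Sum over the $H\le N$ layers. ∎

In the last round of an accurate run, every tested policy satisfies, at every layer,

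$$
\mathbb E_\pi\min\{\ell(s_t),\beta\}\le1+\sqrt d\,\xi\le2,\qquad
\mathbb P_\pi(s_t\text{ unknown})\le2/\beta.\tag{4}
$$

We must pass from the tested policies to all of $\Pi$. Fix a parameter $v_h$ of $(r,\pi^*)$ at each layer $h$, and set

$$
u_h(s,a)=\mathbf 1\{s\text{ unknown}\}\,x(s,a)^\top v_h .
$$

The learner does not know $v_h$. We have $\|v_h\|\le B$ and $|x^\top v_h|\le1+\xi\le2$ on layer $h$.

**Theorem 2** (Coverage by VMD). *Outside an event of probability $O(1/N)$, the last round of an accurate run satisfies, for all $t<h$,*

$$
\nu_t\big(\mathbb E[\psi\,u_h(y)^2]\big)=O(N^{-7}),
$$

*where $(\psi,y)$ is the probe of* VMD$(t,h)$.

The complete proof is in the appendix, and its idea is as follows. Calibration writes $\mathbb E[\psi u_h^2]$ approximately as the average of the vectors $u_h(y_i)^2m(y_i)$. Because the tests $T_m$ contain $m$ itself, it also yields bounded functions $f_i$ with

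$$\mathbb E[f_i(y)\,\psi\, e(y)^\top]\approx m(y_i)\,e(y_i)^\top .$$

The right side has rank one, so applying it to the unknown parameter gives a multiple of the computed vector $m(y_i)$. On the left we get the regression vector of a dominated reward. Thus each candidate that matters in the average is close to a true parameter, and VMPS optimizes its reward. The resulting policy passed its test, which bounds $\nu_t(m(y_i))$.

**Theorem 3** (Polynomial-time learning by VMRL). *Let Assumption 1 hold with $\zeta\le N^{-160}/2$, where $N=\lceil C_0d^2H\log(2B)/\varepsilon\rceil$. Then VMRL uses $N^{O(1)}$ episodes and $(N|A|)^{O(1)}$ time. With probability at least $0.9$, it outputs a policy $\hat\pi$ with*

$$\rho_r(\pi^*)-\rho_r(\hat\pi)\le\varepsilon .$$

*Proof.* By Lemma 2 and the cap on calibration, the number of estimates is at most some $K=N^{O(1)}$ fixed in advance. Each is the mean of a random vector or matrix of norm at most $N^{28}$. With $100KN^{56}/\xi^2$ episodes per estimate, Chebyshev's inequality makes the run accurate with probability at least $0.99$. Every stored policy is $\mu$, or an output of VMPS that may switch to $\mu$ at some layer. It is described by $O(H)$ matrices and vectors. The resource bounds follow.

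Now consider the last round of an accurate run in which Theorem 2 holds. Let $\tilde\pi\in\Pi$ play $\pi^*$ at known states. Define the layer reward

$$
F_h(s)=\mathbb E_{a\sim\mu}[u_h(s,a)^2]=\mathbf 1\{s\text{ unknown}\}\,v_h^\top C(s)v_h .
$$

Then $0\le F_h\le2\max_a|x^\top v_h|\le4$, so $F_h$ is $12\xi$-linear by Lemma 1. Let $\theta_t$ be a parameter of $(F_h,\mu)$ at layer $t<h$. Lemma 2 gives

$$\|\Sigma_t^{1/2}\theta_t-\mathbb E[\psi u_h^2]\|=O(N^2\xi).$$

By (3) and Theorem 2, $\nu_t(\Sigma_t^{1/2}\theta_t)=O(N^{-7})$.

Apply (1) with reward $F_h$ to $\tilde\pi$ and $\mu$. Unknown states contribute zero. At known states, (2) gives $|x^\top\theta_t|\le\sqrt\kappa\,g_{\Sigma_t^{1/2}\theta_t}$. The policy $\mu$ was tested in step 1, so $\mathbb E_\mu F_h\le8/\beta$ by (4). Therefore

$$
\mathbb E_{\tilde\pi}F_h(s_h)\le\frac8\beta+\sum_{t<h}\Big(\sqrt\kappa\,\nu_t(\Sigma_t^{1/2}\theta_t)+12\xi\Big)=O(N^{-5}).
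$$

Next apply (1) with reward $r$ to $\tilde\pi$ and $\pi^*$. Now known states contribute zero. At an unknown state, the loss is at most $\max_ax^\top v_h+\xi\le\sqrt{\kappa F_h}+\xi$. By Jensen's inequality,

$$
\rho_r(\pi^*)-\rho_r(\tilde\pi)\le\sum_h\Big(\sqrt{\kappa\,\mathbb E_{\tilde\pi}F_h}+\xi\Big)=O(1/N).
$$

Finally, Theorem 1 gives $\rho_r(\tilde\pi)-\rho_r(\hat\pi)\le O(N^{12}\xi)$. For large $C_0$, the total loss is at most $\varepsilon$ and the total failure probability is at most $0.1$. ∎

Running VMRL $O(\log(2/\delta))$ times and keeping the policy with the best Monte Carlo return gives loss $2\varepsilon$ with probability $1-\delta$.

### On Discounted Problems

Consider a discounted MDP with rewards in $[0,1]$, returns normalized by $1-\gamma$, and restarts from the initial distribution. Suppose that Assumption 1 holds with $\zeta=0$ for all Markov policies, including time-dependent ones. Truncating at horizon $H$, with rewards $(1-\gamma)\gamma^{t-1}r$, changes all values by at most $\gamma^H$. The truncated problem therefore satisfies Assumption 1 with $\zeta=\gamma^H$. Theorem 3 applies with

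$$H=O\Big(\frac1{1-\gamma}\log\frac{2d\log(2B)}{\varepsilon(1-\gamma)}\Big),$$

so learning takes time polynomial in $d$, $|A|$, $1/(1-\gamma)$, $1/\varepsilon$ and $\log (2B)$.

## Conclusion and Future Work

Linear $Q^\pi$-realizability suffices for online learning in polynomial time, and only the differences between actions need to be linear. Variance minimization removes the state values from the regression, and calibration finds the exploration rewards that this regression can optimize.

Open questions include (1) reducing the degree of the polynomial, which would also enlarge the tolerated error $\zeta$; (2) obtaining $\sqrt T$ regret in polynomial time; and (3) treating discounted problems in which only stationary policies are realizable.

## Appendix: Relevant Proofs

### Proof of Lemma 2

Each added matrix $\widehat M$ is positive semidefinite, so

$$\det(\Sigma_t+\widehat M)\ge\big(1+\operatorname{tr}(\Sigma_t^{-1}\widehat M)\big)\det\Sigma_t\ge2\det\Sigma_t.$$

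Since $\widehat M\preceq I$, making $k$ additions at one layer requires $2^k\le(1+k/\lambda)^d$. For $k=N$ this reads $N\le d\log_2(1+N^{321}B^2)$, which is false for large $C_0$. This bounds the lists and the rounds.

The matrix $\Sigma_t$ only grows, so $\ell$ only decreases. Thus $w_j\ell\le\beta$ remains true after entry $j$ is added. By (2), $\|\psi\|\le N\sqrt{\kappa\beta}\le N^{10}$ in every run.

Let $M=\sum_jM_j$. Whitening by a larger matrix does not increase the Frobenius norm. Hence, in an accurate run,

$$
M=\Sigma_t-\lambda I+\Sigma_t^{1/2}W\Sigma_t^{1/2},\qquad\|W\|_F\le N\xi.\tag{5}
$$

Using $w_j^2\le w_j$,

$$\mathbb E\|\psi\|^2\le J_t\operatorname{tr}(\Sigma_t^{-1}M)\le N(d+\sqrt d\,N\xi)\le N^2.$$

Because $x(s,\mu)=0$,

$$\mathbb E[\psi G]=\mathbb E\big[\psi\,\big(Q_g^\pi(s_t,a_t)-Q_g^\pi(s_t,\mu)\big)\big],$$

which is within $N\eta$ of $\Sigma_t^{-1/2}M\theta$. Let $\Delta=\|\mathbb E[\psi G]-\Sigma_t^{1/2}\theta\|$. We have $\lambda\|\Sigma_t^{-1/2}\theta\|\le\eta$ and $\|\Sigma_t^{1/2}\theta\|\le N\Gamma+\Delta$. So (5) gives

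$$\Delta\le N\eta+\eta+N\xi(N\Gamma+\Delta).$$

Since $N\xi\le1/2$, the claim follows. ∎

### Proof of Theorem 2

Fix a call VMD$(t,h)$, and write $u=u_h$, $v=v_h$, $\Sigma=\Sigma_t$ and $\nu=\nu_t$. Expectations are over a fresh probe, with all computed functions held fixed. There are at most $H^3N\le N^4$ calls, so it suffices to exclude an event of conditional probability $O(N^{-5})$ in each. Steps 1–4 apply to every call of an accurate run. Only Step 5 uses that the round is the last.

**Step 1: normalization.** Put $\bar v=\Lambda^{1/2}v$ and $\bar u(y)=e(y)^\top\bar v$. Since $\|v\|\le B$ and $|x^\top v|\le2$,

$$\|\bar v\|\le\sqrt{1+4n}\le3N^{19}.$$

At each $y$, the value $\bar u(y)$ is $u(y)$ or 0. It equals $u(y)$ unless $x^\top\Lambda^{-1}x>1$. Let $p$ be the probability of this event, given $\Lambda$.

By the Sherman–Morrison formula, the event is equivalent to $x^\top(\Lambda+xx^\top)^{-1}x>1/2$. The corresponding quantities for all $n+1$ samples, computed with the same matrix $\Lambda+xx^\top$, are exchangeable and sum to at most $d$. So $p$ has mean at most $2d/(n+1)\le N^{-37}$. By Markov's inequality, $p\le N^{-32}$ except with probability $N^{-5}$. The Cauchy–Schwarz inequality then gives

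$$
\|\mathbb E[\psi(u^2-\bar u^2)]\|\le4N\sqrt p\le4N^{-15}.\tag{6}
$$

**Step 2: calibration.** We have $\|T_m\|^2\le1+N^{20}\le N^{21}$. The projection does not increase the distance to $\psi$, because $\|\psi\|\le N^{10}$. Hence each update changes $\mathbb E\|\psi-m\|^2$ by at most

$$
N^{-21}\big(\|\widehat R\|_F^2-2\langle\widehat R,R\rangle\big)
\le-N^{-21}\|\widehat R\|_F\big(\|\widehat R\|_F-2\xi\big)\le-3N^{-21}\xi^2.
$$

The initial value is at most $N^2$, so the stopping condition is met before the cap. The final $m$ satisfies

$$
\big\|\mathbb E[(\psi-m)\otimes(1,m)\otimes e\otimes e]\big\|\le4\xi,\qquad
\mathbb E\|m\|^2\le4N^2.\tag{7}
$$

Contracting the first tensor twice with $\bar v$ gives

$$
\|\mathbb E[(\psi-m)\bar u^2]\|\le4\xi\|\bar v\|^2\le N^{-15}.\tag{8}
$$

**Step 3: sampling.** Write $m_i=m(y_i)$ and $\bar u_i=\bar u(y_i)$. The second moment of $\bar u^2\|m\|$ is at most $64N^2$. By Chebyshev's inequality, except with probability $O(N^{-6})$,

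$$
\Big\|\frac1n\sum_i\bar u_i^2m_i-\mathbb E[\bar u^2m]\Big\|\le N^{-15},\qquad
\frac1n\sum_i\bar u_i^2\|m_i\|\le\mathbb E[\bar u^2\|m\|]+N^{-15}.\tag{9}
$$

For the analysis only, define

$$
z(y)=m(y)\otimes e(y),\quad Z=\mathbb E[zz^\top],\quad\tau=N^{-102},\quad
q_i=(Z+\tau I)^{-1}z(y_i),\quad D_i=\tau\|q_i\|.
$$

If $\sigma_1,\dots,\sigma_{d^2}$ are the eigenvalues of $Z$, the mean of $D_i^2$ over $y_i$ is

$$\sum_k\frac{\tau^2\sigma_k}{(\sigma_k+\tau)^2}\le\frac{d^2\tau}4\le N^{-100}.$$

By Markov's inequality, except with probability $N^{-5}$,

$$
\frac1n\sum_iD_i\le N^{-45}.\tag{10}
$$

**Step 4: the candidates give linear rewards.** Let $f_i(y)=q_i^\top z(y)$. Since $\|z\|\le N^{10}$, we have $\|q_i\|\le N^{112}$ and $|f_i|\le L:=N^{122}$. Moreover,

$$\mathbb E[f_i\,m\otimes e]=Zq_i=z(y_i)-\tau q_i.$$

Contracting the tensor in (7) with $q_i$ shows that replacing $m$ by $\psi$ on the left, with $f_i$ unchanged, costs at most $4\xi\|q_i\|\le4N^{-48}$. Thus

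$$\big\|\mathbb E[f_i\,\psi e^\top]-m_i\,e(y_i)^\top\big\|_F\le D_i+4N^{-48}.$$

Multiplying on the right by $\bar v$,

$$
\|\mathbb E[\psi f_i\bar u]-\bar u_im_i\|=O(N^{19}D_i+N^{-29}).\tag{11}
$$

Consider the reward $g_i'(s)=\mathbb E_{a\sim\mu}[f_i(s,a)\bar u(s,a)]$ on $S_h$. It satisfies $|g_i'|\le L\max_a|x^\top v|\le2L$, so it is $6L\xi$-linear by Lemma 1. Let $\theta_i$ be a parameter of $(g_i',\mu)$ at layer $t$. The probe draws $a_h$ from $\mu$, so $\mathbb E[\psi f_i\bar u]=\mathbb E[\psi g_i'(s_h)]$. By Lemma 2, this is within $O(N^2L\xi)=O(N^{-36})$ of $\Sigma^{1/2}\theta_i$. With (11),

$$
\|\Sigma^{1/2}\theta_i-\bar u_im_i\|=O(N^{19}D_i+N^{-29}).\tag{12}
$$

On $S_t$,

$$g_{\Sigma^{1/2}\theta_i}(s)\le\sqrt{\theta_i^\top C(s)\theta_i}\le\max_a|x(s,a)^\top\theta_i|.$$

Lemma 1, now applied with $g=g_i'$, shows that this reward is $36L\xi$-linear. By (3) and (12), the reward $g_{\bar u_im_i}=|\bar u_i|\,g_{m_i}$ is therefore $\eta_i$-linear, where

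$$
\eta_i=O(N^{27}D_i+N^{-21}),\qquad\frac1n\sum_i\eta_i=O(N^{-18}).\tag{13}
$$

The second bound uses (10).

**Step 5: the last round.** Suppose that $\bar u_i\ne0$. Then $g_{m_i}$ is $(\eta_i/|\bar u_i|)$-linear, and it is bounded by $N^{18}$. The policy VMPS$(g_{m_i})$ passed its test, so (3) and (4) bound its return by $\sqrt2\,\|m_i\|$. Theorem 1 gives

$$\nu(m_i)\le\sqrt2\,\|m_i\|+O\big(N^{11}\eta_i/|\bar u_i|+N^{30}\xi\big).$$

Multiply by $\bar u_i^2$ and use $|\bar u_i|\le2$:

$$
\bar u_i^2\,\nu(m_i)\le\sqrt2\,\bar u_i^2\|m_i\|+O(N^{11}\eta_i+N^{30}\xi).\tag{14}
$$

This also holds when $\bar u_i=0$.

The probe is a mixture of policies tested in step 1 of VMRL, and $\bar u$ vanishes at known states. By (4), (7) and the Cauchy–Schwarz inequality,

$$\mathbb E[\bar u^2\|m\|]\le4\sqrt{2/\beta}\cdot2N=O(N^{-7}).$$

Average (14) over $i$, and use (9), (13) and the triangle inequality for $\nu$. This gives

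$$\nu\Big(\frac1n\sum_i\bar u_i^2m_i\Big)=O(N^{-7}).$$

By (6), (8) and (9), the argument of $\nu$ is within $O(N^{-15})$ of $\mathbb E[\psi u^2]$. Since $\nu(b)\le N^8\|b\|$, we conclude that $\nu(\mathbb E[\psi u^2])=O(N^{-7})$. ∎
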